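# Online Class-Constrained Packing with Departures by Color: The Power of Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the online packing of unit-size colored items into bins that hold at most $v$ items of at most $c$ colors. Items arrive and depart, and are never repacked. A departure names only a color, and the algorithm decides which item of that color leaves. Shachnai and Tamir introduced this model and showed that the natural algorithms perform poorly in it.

Suppose that at most $mv$ items and $\alpha cm$ colors are present at any time, where $0<\alpha\le1$. We first observe that $(1+\alpha)m+1$ bins suffice deterministically. For $v\ge c^2$, a known lower bound shows that the factor $1+\alpha$ cannot be improved by more than $2/c$. Our main result is that randomization removes almost all of this loss. For $\alpha<1$ we give an algorithm that, with high probability, uses
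$$\Big(1+O\Big(\frac{\log^2c}{(1-\alpha)^2c}\Big)\Big)m$$
bins. Here the algorithm knows $m$ and $\alpha$, $m$ is large, and the input is fixed in advance and has length at most $\exp(m^{1/3})$. We also prove a lower bound of $1+\Omega(\alpha/c)$ on this factor for $v\ge8c^2$. In this range, and for each fixed $\alpha<1$, the excess is therefore optimal up to a factor $O(\log^2c)$. For $\alpha=1$, under the same assumptions on the input, the competitive ratio is $1+O((\log^2c/c)^{1/3})$.

The main tool is a two-choice allocation rule for groups of items that share their two bins but arrive and depart separately.

*Key words:* Class constraints, Bin packing, Temporary items, Randomized online algorithms, Balanced allocations

## 1 Introduction

In *class-constrained bin packing (CCBP)*, every item has unit size and a color. A bin has capacity $v$ and $c$ compartments, so it can hold at most $v$ items, of at most $c$ distinct colors. We assume $v>c\ge2$. Items arrive one at a time, and each must be placed immediately and irrevocably. The goal is to use few bins.

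Shachnai and Tamir [14] showed that the best deterministic competitive ratio is $2$ when items stay forever, and that knowing the numbers of items and colors in advance does not help. They also introduced two models with temporary items.

**Departures of specific items.** The input says which item leaves. The best ratio is $v/c$, with or without randomization [14].

**Departures by color.** The input names a color, and the algorithm removes an item of that color from a bin of its choice. Every any-fit algorithm has ratio at least $\min(v/c,c-1)$, and the color-sets algorithm has ratio $v$ [14]. The best possible ratio was left undetermined.

Offline, the class constraint costs very little: any $mv$ items of at most $(c-1)m+1$ colors fit in $m$ bins [13,14]. We ask whether an online algorithm can come close to such a perfect packing while the demand for each color rises and falls arbitrarily. We show that a randomized algorithm can, in the second model, if it knows the size of the system and the input is fixed in advance and not extremely long.

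### 1.1 Applications

The motivating example in [14] is a video server. A bin is a disk that stores $c$ files and sustains $v$ streams, and an item is a stream. Streams of the same file are interchangeable. When one ends, the server may hand another stream of that file over to the freed disk, and so choose which disk is relieved. The number of disks is known in advance, but the popularity of the files is not. Our bounds estimate how much bandwidth must stay unused because of this uncertainty.

### 1.2 Performance Measures

For an input $\sigma$, let $n_\sigma$ and $M_\sigma$ be the largest numbers of items and of colors present at one time. Let $N_A(\sigma)$ be the number of bins used by algorithm $A$. Empty bins are reused, so this is also the largest number of bins that are non-empty at one time. The offline optimum is $N_{opt}(\sigma)$. For randomized algorithms the adversary is oblivious, that is, $\sigma$ is fixed in advance.

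For $0<\alpha\le1$, let $S(m,\alpha)$ be the set of inputs with departures by color that satisfy
$$n_\sigma\le mv,\qquad M_\sigma\le\alpha cm,\qquad|\sigma|\le\exp(m^{1/3}).$$
For fixed $c$ and $v$, define
$$r_R(\alpha)=\limsup_{m\to\infty}\ \inf_A\ \max_{\sigma\in S(m,\alpha)}\frac{E[N_A(\sigma)]}{m},$$
where $A$ ranges over randomized online algorithms, which may know $m$ and $\alpha$. Define $r_d(\alpha)$ in the same way for deterministic algorithms.

When $m=\max\{\lceil n_\sigma/v\rceil,\lceil M_\sigma/c\rceil\}$ we have $m\le N_{opt}(\sigma)$, so our upper bounds are then bounds on the competitive ratio. Some limit on the length is necessary for randomization to help (Section 3.3).

### 1.3 Our Results

The bounds are as follows.

| | Lower bound | Upper bound |
|---|---|---|
| $r_d(\alpha)$ | $1+\alpha-2/c$, for $v\ge c^2$ (from [14]) | $1+\alpha$ |
| $r_R(\alpha)$, $\alpha<1$ | $1+\frac{\alpha}{72c}$, for $v\ge8c^2$ | $1+O\big(\frac{\log^2c}{(1-\alpha)^2c}\big)$ |
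| $r_R(1)$ | $1+\frac1{22\sqrt c}$, for even $c$ and $2c\mid v$ | $1+O\big((\frac{\log^2c}{c})^{1/3}\big)$ |

The deterministic upper bound (Section 2) is simple, and needs neither advance knowledge nor a bound on the length. It shows that the ratio $2$ of the permanent problem survives departures by color.

Our main contribution is the second row, proved in Sections 3–5. Fix $\alpha<1$ and let $v\ge 8c^2$. Every deterministic algorithm then wastes a constant fraction of the capacity, however large $c$ is. For randomized algorithms the optimal waste is $1/c$, up to a factor $O(\log^2c)$.

The algorithm cuts the arrivals of each color into *pages* of about $v/c$ items, and always removes the oldest item of a color. Sending each page to one random bin would waste a fraction of order $1/\sqrt c$. To do better we prove a load-balancing theorem (Theorem 4.1). Each page gets at most two random bins, and its items arrive and depart at arbitrary times that are fixed in advance. Measured in pages, the load of a bin exceeds the peak average by an amount that is only polylogarithmic in that average and in the inverse failure probability.

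We do not determine the exponent of $c$ for $\alpha=1$, nor the dependence on $\alpha$ as $\alpha\to0$. The third row shows that the rate $1/c$ is not attainable at $\alpha=1$.

### 1.4 Related Work

Offline class-constrained packing was studied in [13,11]. The online problem with items of arbitrary sizes, which never depart, was studied by Xavier and Miyazawa [16] and by Epstein, Imreh and Levin [9]. For the scheduling version, Epstein et al. [10] show that no constant ratio is possible even with a constant migration factor. We know of no result on departures by color later than [14].

Dividing a demand into a limited number of parts also arises in memory allocation [12,8,6]. The models and objectives there differ from ours. The fixed-size compartments of Section 2 are the familiar device of paged memory.

The power of two choices is due to Azar et al. [1], and the heavily loaded case to Berenbrink et al. [7]. The work closest to our technique is that of Bansal and Kuszmaul [3]. They show that the greedy two-choice rule fails under deletions. They obtain logarithmic overload with a rule that sends each ball to a bin with probability proportional to its free space. We borrow this principle, as well as their way of realizing it by a linear bias between two choices.

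Their analysis needs fresh random choices at every insertion. If balls can be reinserted with the same choices, they prove that rules which ignore the identities of the balls suffer polynomial overload. The class constraint forces this kind of reuse, since many items of one color must share a few bins over a long period. The new ingredient here is a cascade of independent stages, each correcting the error of the one before, which copes with the resulting dependence. Bender et al. [5] obtain small overload by moving balls, which our model forbids.

### 1.5 Notation and Simple Facts

Logarithms are to base $2$, except for $\ln$. A *step* is one arrival or departure, and *time* $t$ is the moment after step $t$. An item is *live* between its arrival and its departure. A *piece* is the set of items of one color in one bin.

**Property 1** $N_{opt}(\sigma)\ge\max\{\lceil n_\sigma/v\rceil,\lceil M_\sigma/c\rceil\}$.

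This follows by counting places and compartments. We also use the Chernoff and Hoeffding bounds (see [4]).

**Property 2** *Let $X$ be a sum of $K$ independent random variables, and let $s>0$.*

*(a) If every term lies in $[0,b]$ and $E[X]\le\mu$, then $\Pr[X\ge\mu+s]\le\exp\big(-s^2/(2b(\mu+s))\big)$.*

*(b) If every term lies in an interval of length $b$, then $\Pr[X\ge E[X]+s]\le\exp(-2s^2/(Kb^2))$.*

## 2 Deterministic Algorithms

The lower bound is known and uses no departures.

**Theorem 2.1** ([14, Theorem 2.1 and its proof]) *Let $k\ge0$ and $h\ge k-1+\max\{\lceil\frac k{c-1}\rceil,\lceil\frac{kc+1}v\rceil\}$. For every deterministic algorithm, even one that knows $h$ and $k$, there is a sequence of at most $(h+1)v$ arrivals, of at most $kc+1$ colors, on which it uses at least $h+k+2-\lceil\frac{kc+1}v\rceil$ bins. These items fit in $h+1$ bins.*

Consider the following algorithm $A_D$. It divides each bin into $c$ compartments of fixed sizes $\lfloor v/c\rfloor$ or $\lceil v/c\rceil$, with total size $v$. A compartment is *partial* if it is neither empty nor full.

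An arriving item goes to the partial compartment of its color, if there is one. Otherwise it goes to an empty compartment, and a new bin is opened only if none exists. A departure is taken from the partial compartment of the color, if there is one, and otherwise from any compartment of that color.

**Theorem 2.2** *With departures by color, $N_D(\sigma)\le n_\sigma/v+M_\sigma/c+1\le2N_{opt}(\sigma)+1$ for every $\sigma$.*

**Proof:** Each color has at most one partial compartment. When bin number $N$ is opened, the earlier bins have no empty compartment. At most $M_\sigma$ of their compartments are partial, and each of these lacks at most $\lceil v/c\rceil-1<v/c$ items. Hence $(N-1)v\le n_\sigma+M_\sigma v/c$. ■

**Corollary 2.3** *For $v\ge c^2$ and $0<\alpha\le1$, we have $1+\alpha-2/c\le r_d(\alpha)\le1+\alpha$.*

**Proof:** The upper bound is Theorem 2.2. Let $\alpha'=\min\{\alpha,1-1/c\}$. For large $m$, Theorem 2.1 applies with $h=m-1$ and $k=\lfloor\alpha'm\rfloor-1$. It gives $r_d(\alpha)\ge1+\alpha'(1-c/v)\ge1+\alpha-2/c$. ■

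## 3 Lower Bounds for Randomized Algorithms

By Yao's principle, it suffices to bound the expected cost of a deterministic algorithm on a random input. The inputs in Sections 3.1 and 3.2 have length $O(mv)$.

### 3.1 A Lower Bound for Every $\alpha$

**Theorem 3.1** *For $v\ge8c^2$ and $0<\alpha\le1$, we have $r_R(\alpha)\ge1+\alpha/(72c)$. If $\alpha\le1-6/c$, the inputs that show this satisfy $N_{opt}\le m$.*

**Proof:** Let $y=\lfloor v/(8c^2)\rfloor\ge v/(16c^2)$. Let $k$ be the least integer for which $x=(k-1)y$ is at least $v/(\alpha c)$. Then $k\le18c/\alpha$. Put $M=k\lfloor mv/(kx)\rfloor\le\alpha cm$ and $n=Mx$, so that $mv-kx<n\le mv$. The input has three parts.

1. For each of $M$ colors, $x$ items arrive.
2. All items of a uniformly random set of $M/k$ colors depart.
3. For each remaining color, $y$ more items arrive.

At the end there are again $n$ items.

We may assume that Part 1 uses fewer than $2m$ bins. Call a piece *big* if it has at least $v/(4c)$ items after Part 1. The other pieces contain at most $2mc\cdot v/(4c)=mv/2$ items. Let $D_B$ be the total size of the big pieces that leave bin $B$ in Part 2. Then
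$$E\Big[\sum_BD_B\Big]\ge\frac{n-mv/2}k.$$

In Part 3 a bin gains at most $cy\le v/(8c)$ items, which is at most $D_B/2$ when $D_B>0$. Every bin therefore ends with at most $v-D_B/2$ items. Thus $n\le vN_A-\sum_BD_B/2$, and
$$E[N_A]\ge\frac nv+\frac{n/v-m/2}{2k}=\Big(1+\frac1{4k}\Big)m-O(1)\qquad(m\to\infty).$$

Offline, lay out the surviving colors consecutively in $m$ bins, giving each $x+y$ places. Mark $y$ places of each for Part 3. During Part 1, fill the marked places consecutively with the colors that will depart. A bin meets at most $s=v/(x+y)+2$ surviving colors and at most $sy/x+2$ departing ones. The sum is at most $v/x+6\le\alpha c+6$. ■

### 3.2 The Case $\alpha=1$

**Theorem 3.2** *If $c$ is even and $2c$ divides $v$, then $r_R(1)\ge1+1/(22\sqrt c)$. The inputs that show this satisfy $N_{opt}=m$.*

**Proof:** Write $v=2cg$. First, $2g$ items arrive in each of $cm$ colors. Then a uniformly random half of the colors lose $g$ items each. Finally, the other colors gain $g$ items each. Offline, $m$ bins suffice, with $c/2$ colors of each kind in every bin.

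Suppose that the algorithm uses $m+Z$ bins. Whenever all colors are present, at most $cZ$ of them are *split*, that is, lie in more than one bin. Let $k_j$ be the number of colors lying entirely in bin $j$ after the initial arrivals. Then $\sum_jk_j\ge cm-cZ$.

Among these $k_j$ colors, let $S_j$ be the number that grow minus the number that shrink, and let $s_j$ be the number that are split at the end. The unsplit ones are still entirely in bin $j$, so $2gk_j+gS_j-3gs_j\le2cg$. Consequently,
$$\sum_j\max\{S_j,0\}\le\sum_j\big(3s_j+2(c-k_j)\big)\le7cZ.$$

A sum of $k$ independent random signs has expected positive part at least $\sqrt{k/8}$ [15]. The signs of any $k_j\le c$ colors tend to independence as $m\to\infty$. Hence, for large $m$,
$$E[\max\{S_j,0\}]\ge\sqrt{k_j}/3\ge k_j/(3\sqrt c).$$
It follows that $7cE[Z]\ge(cm-cE[Z])/(3\sqrt c)$, and so $E[Z]\ge m/(22\sqrt c)$. ■

### 3.3 Two Necessary Assumptions

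**Remark (length).** The repetition argument of Azar and Epstein [2], used in [14], applies here too. Fix a set of colors and consider the finitely many sequences of at most $mv$ arrivals, each followed by the departure of all items. Concatenate many uniformly random such segments. Whatever the state of a deterministic algorithm, some segment forces the bound of Theorem 2.1. Without a limit on the length, that bound therefore holds for randomized algorithms as well.

**Remark (choice of the departing item).** With departures of specific items, short inputs already force a ratio of $\Omega(v/c)$. We randomize the construction of [14]. For each of $M$ colors in turn, let $v^2$ items arrive, and let all but a uniformly random $v$ of them depart. The $i$th survivor shares a bin with an earlier survivor of its color with probability at most $(i-1)/v$. Each color thus keeps at least $v/2$ compartments in expectation. The expected number of bins is at least $Mv/(2c)$, whereas $M+v$ suffice offline.

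## 4 Balancing Pages with Two Choices

In this section there are no colors and no capacities. The input is a sequence of arrivals and departures of *specific* items, fixed in advance and of any length. The number $n(t)$ of live items never exceeds a known bound $n$.

The items are partitioned into *pages* of at most $P$ items each, and the page of an item is revealed when it arrives. The items of a page may arrive and depart at unrelated times. Each item is assigned on arrival to one of $m$ bins. The *load* of a bin is the number of live items assigned to it.

**Theorem 4.1** *Let $0<q\le1$ and $0<\eta<1$, and put*
$$L=\max\Big\{1,\Big\lceil\log\frac n{mP}\Big\rceil\Big\},\qquad\Lambda=L+3+\ln\frac1\eta.$$
*There is a randomized online rule with the following properties on every such input.*

*(i) When a page first appears, it makes random draws, independently of the other pages. They determine a set of one or two bins, which receives all items of the page. Any given bin is in this set with probability at most $(1+q)/m$.*

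*(ii) For any given time and bin, the probability that the load exceeds*
$$\frac nm+192P\Lambda\Big(L+\frac1q\Big)$$
*is at most $\eta$. This remains true after conditioning on the draws of any one page.*

The rule starts from a random assignment of the pages. It then reassigns a random fraction of them, with a bias that offsets the error of the first assignment in expectation. This creates a new error, which is offset by reassigning half as many pages, and so on. The bias of a stage depends only on earlier stages, so no stage reacts to its own randomness. All stages are simulated when an item arrives, and only the last assignment is carried out.

### 4.1 An Averaging Scheme

Fix $G\ge1$, and let $F(t)=n+G-n(t)$. Suppose that each item $u$ brings a real number $z_u$, its *error*. The scheme gives it a *correction* $y_u$, defined by
$$R(t)=\sum_{u\text{ live at }t}(z_u+y_u),\qquad y_u=-\frac{R(t-1)}{F(t-1)}\quad\text{if $u$ arrives in step }t.\tag{1}$$
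The uncorrected error $R$ is thus divided equally among $F$ free places, and an arriving item cancels the share of the place it takes.

**Claim 1** *For each $t$ there are coefficients $w_u$, which do not depend on the errors, such that*
$$R(t)=\sum_uw_uz_u,\qquad|w_u|\le1,\qquad\sum_uw_u^2\le2F(t).$$

**Proof:** By (1), $R(t)$ is linear in the errors. Write $x_u=z_u+y_u$.

To bound $|w_u|$, set $z_u=1$ and all other errors to zero. The quantity $|R|+\sum_{u'\text{ live}}|x_{u'}|$ is $0$ before $u$ arrives, and $2$ just after. Later arrivals preserve it, and departures cannot increase it. Since $|R|\le\sum_{u'\text{ live}}|x_{u'}|$, we get $|R|\le1$.

For general errors, consider
$$\Phi=\frac{R^2}F+\sum_{u\text{ live}}x_u^2.$$
A departure does not increase $\Phi$, because $(R-x_u)^2/(F+1)\le R^2/F+x_u^2$. At an arrival, $R=-Fy_u$ is replaced by $z_u-(F-1)y_u$, and $F$ is replaced by $F-1\ge1$. The change in $\Phi$ is
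$$\frac{(z_u-(F-1)y_u)^2}{F-1}+(z_u+y_u)^2-Fy_u^2=z_u^2\Big(1+\frac1{F-1}\Big)\le2z_u^2.$$
Thus $R(t)^2\le2F(t)\sum_uz_u^2$ for all errors. Taking $z_u=w_u$ gives the last assertion. ■

The last bound depends on the current free space, and not on the length of the history.

### 4.2 The Rule

Let $q_0=1$, and for $1\le\ell\le L$ let
$$q_\ell=q2^{-\ell},\qquad G_\ell=192\,mP\Lambda\,\frac{q_{\ell-1}}{q_\ell^2}.$$
Note that $\sum_{\ell\ge1}q_\ell\le q$ and $q_Ln/m\le P$.

The *draws* of a page are the following independent choices. For stage $0$ it draws a uniform bin. For each stage $\ell\ge1$ it is *selected* with probability $q_\ell$, and it draws a pair of independent uniform bins. The *bins of the page after stage $\ell$* are the pair of the last stage up to $\ell$ in which it was selected, or its stage-$0$ bin if there is no such stage.

When an item $u$ arrives, we compute tentative bins $b^0(u),\dots,b^L(u)$ and error vectors $\xi_u^0,\dots,\xi_u^L\in\mathbb R^m$. Write
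$$e_u^\ell(j)=\mathbf 1[b^\ell(u)=j]-1/m.$$
Let $b^0(u)$ be the stage-$0$ bin of the page, and let $\xi^0_u=e^0_u$. For $\ell=1,\dots,L$, do the following.

**Step 1.** For every bin $j$, run scheme (1) with $G=G_\ell$ and errors $z_u=\xi_u^{\ell-1}(j)$. Denote its quantities by $F_\ell(t)$, $R_\ell(t,j)$ and $y_u^\ell(j)$.

**Step 2.** Put
$$\hat\theta_u^\ell(j)=\frac{m(1-q_\ell)}{q_\ell}\,y_u^\ell(j).$$
Let $\theta_u^\ell(j)$ be the point of $[-\frac12,\frac12]$ nearest to $\hat\theta_u^\ell(j)$. Let $\bar\theta_u^\ell$ be the average of $\theta_u^\ell(j)$ over $j$.

**Step 3.** If the page is not selected in stage $\ell$, set $b^\ell(u)=b^{\ell-1}(u)$. Otherwise let $(j,j')$ be its pair. Using a fresh coin, set $b^\ell(u)=j$ with probability $\big(1+\theta_u^\ell(j)-\theta_u^\ell(j')\big)/2$, and $b^\ell(u)=j'$ otherwise.

**Step 4.** Define $\xi_u^\ell$ by
$$e_u^\ell(j)=(1-q_\ell)\,e_u^{\ell-1}(j)+\frac{q_\ell}m\big(\theta_u^\ell(j)-\bar\theta_u^\ell\big)+\xi_u^\ell(j).\tag{2}$$

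The item is assigned to $b^L(u)$. A page is selected in some stage with probability at most $q$, so part (i) of the theorem holds.

### 4.3 Analysis

The *randomness of stage $\ell$* consists of all draws and coins of that stage, over the entire input. The vectors $\theta_u^\ell$ are determined by the randomness of the earlier stages. Given that randomness, an item whose page is selected in stage $\ell$ goes to bin $j$ with probability $(1+\theta_u^\ell(j)-\bar\theta_u^\ell)/m$.

By (2), $\xi_u^\ell(j)$ is therefore the indicator of $b^\ell(u)=j$ minus its conditional expectation. In particular, $|\xi_u^\ell(j)|\le1$ and $\sum_j\xi_u^\ell(j)=0$. By linearity of (1), also $\sum_j\hat\theta_u^\ell(j)=0$.

From now on, all probabilities are conditioned on arbitrary values of the draws of one page $p^*$.

**Claim 2** *Let $w_u\in[-1,1]$ be fixed numbers, and let $|\lambda|\le1/P$. For every stage $\ell\ge0$ and bin $j$,*
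$$E\Big[\exp\Big(\lambda\sum_uw_u\xi_u^\ell(j)\Big)\Big]\le\exp\Big(1+\frac{6\lambda^2q_\ell P}m\sum_uw_u^2\Big).$$

**Proof:** The items of $p^*$ contribute at most $1$ to the exponent. For another page $p$, let $W_p=\sum_{u\in p}|w_u|\le P$. By the Cauchy–Schwarz inequality, $\sum_pW_p^2\le P\sum_uw_u^2$.

Let $\ell\ge1$, and condition on the earlier stages. Page $p$ contributes $Y_p-E[Y_p]$ to the sum, where
$$Y_p=\sum_{u\in p}w_u\big(\mathbf 1[b^\ell(u)=j]-\mathbf 1[b^{\ell-1}(u)=j]\big).$$
The variables $Y_p$ are conditionally independent, and $|Y_p|\le W_p$.

Let $I_p$ indicate that $j$ is a bin of $p$ after stage $\ell-1$. If $Y_p\ne0$, then $p$ is selected, and either $I_p=1$ or $j$ is in its new pair. Hence $E[Y_p^2]\le q_\ell W_p^2(I_p+2/m)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$E\big[e^{\lambda(Y_p-E[Y_p])}\big]\le e^{\lambda^2E[Y_p^2]}\le e^{s_p(I_p+2/m)},\qquad s_p=\lambda^2q_\ell W_p^2\le1.$$

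Now average over the earlier stages. Each $I_p$ depends only on the draws of $p$, so these indicators are independent, with $E[I_p]\le2/m$. Using $e^s\le1+2s$ on $[0,1]$, we get $E[e^{s_pI_p}]\le e^{4s_p/m}$. The product over the pages is therefore at most $\exp(6\sum_ps_p/m)$, as required.

For $\ell=0$, use $Y_p=\sum_{u\in p}w_u\mathbf 1[b^0(u)=j]$, for which $E[Y_p^2]\le W_p^2/m$. ■

**Claim 3** *For $1\le\ell\le L$ and every time $t$, bin $j$ and item $u$,*
$$\Pr\Big[|R_\ell(t,j)|>\frac{q_\ell F_\ell(t)}{2m}\Big]\le6e^{-\Lambda},\qquad E\big|\theta_u^\ell(j)-\hat\theta_u^\ell(j)\big|\le2e^{-\Lambda}.$$

**Proof:** Write $R=R_\ell(t,j)$, $x=q_\ell F_\ell(t)/(2m)$ and $\lambda=q_\ell/(48q_{\ell-1}P)$. Since $F_\ell(t)\ge G_\ell$, we have $\lambda x\ge2\Lambda$. Claims 1 and 2 give
$$E[e^{\pm\lambda R}]\le\exp\big(1+12\lambda^2q_{\ell-1}PF_\ell(t)/m\big)=e^{1+\lambda x/2}.$$
Therefore $E[e^{\lambda(|R|-x)}]\le2e^{1-\Lambda}\le6e^{-\Lambda}$, which proves the first bound.

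For the second, let $u$ arrive in step $t+1$. Then $|\hat\theta_u^\ell(j)|\le|R|/(2x)$, so
$$\big|\theta_u^\ell(j)-\hat\theta_u^\ell(j)\big|\le\frac{\max\{|R|-x,0\}}{2x}\le\frac{e^{\lambda(|R|-x)}}{2\lambda x}.$$
Take expectations and use $2\lambda x\ge4$. ■

**Proof of Theorem 4.1(ii):** Fix $t$ and $j$. All sums over $u$ below range over the items live at time $t$. Let $\kappa_\ell=\prod_{k=\ell+1}^L(1-q_k)\le1$. Unrolling (2) gives
$$e_u^L(j)=\sum_{\ell=0}^L\kappa_\ell\,\xi_u^\ell(j)+\sum_{\ell=1}^L\frac{\kappa_\ell q_\ell}m\big(\theta_u^\ell(j)-\bar\theta_u^\ell\big).$$
By Step 2, $\kappa_\ell q_\ell\hat\theta_u^\ell(j)/m=\kappa_{\ell-1}y_u^\ell(j)$. Hence the load of bin $j$ equals
$$\frac{n(t)}m+\sum_{\ell=1}^L\kappa_{\ell-1}R_\ell(t,j)+\sum_u\xi_u^L(j)+\Delta,\tag{3}$$
where
$$\Delta=\sum_{\ell=1}^L\frac{\kappa_\ell q_\ell}m\sum_u\big(\theta_u^\ell(j)-\hat\theta_u^\ell(j)-\bar\theta_u^\ell\big).$$
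We bound the last three terms of (3).

By Claim 3, except with probability $6Le^{-\Lambda}$, the second term is at most
$$\sum_{\ell=1}^L\frac{q_\ell\,(n-n(t)+G_\ell)}{2m}\le\frac{n-n(t)}m+192P\Lambda\Big(\frac1q+L-1\Big).$$

For the third term, apply Claim 2 with $\lambda=1/P$, taking $w_u=1$ for live items and $w_u=0$ otherwise. Since $q_Ln/m\le P$, the expectation there is at most $e^7$. So this term is at most $P(\Lambda+7)$, except with probability $e^{-\Lambda}$.

Finally, the coordinates of $\hat\theta_u^\ell$ sum to zero, so $\bar\theta_u^\ell$ is the average of the coordinates of $\theta_u^\ell-\hat\theta_u^\ell$. Claim 3 yields $E|\Delta|\le4(n/m)e^{-\Lambda}\le4\cdot2^LPe^{-\Lambda}$. Thus $\Delta\le P$, except with probability $4\cdot2^Le^{-\Lambda}$.

Since $P(\Lambda+8)\le192P\Lambda$, these estimates give the stated bound on the load. The total failure probability is at most $(6L+1+4\cdot2^L)e^{-\Lambda}\le8\cdot2^Le^{-\Lambda}\le\eta$. ■

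## 5 A Randomized Algorithm for Departures by Color

**Theorem 5.1** *There is an absolute constant $C$ with the following property. Let $v>c\ge2$ and $0<\delta<1$, and let $m$ be sufficiently large in terms of $c$ and $\delta$. There is a randomized online algorithm $A_R$, which knows $m$ and $\delta$, such that for every $\sigma\in S(m,1-\delta)$,*
$$N_R(\sigma)\le\Big(1+\frac{C\log^2c}{\delta^2c}\Big)m$$
*with probability at least $1-\exp(-m^{1/3})$. The same bound holds for $E[N_R(\sigma)]$.*

Put $\varepsilon=C_1\log^2c/(\delta^2c)$, where $C_1$ is a large absolute constant. If $\varepsilon>1$, the theorem follows from Theorem 2.2. We therefore assume $\varepsilon\le1$.

### 5.1 The Algorithm

**Pages.** At a departure, the algorithm removes the oldest item of the named color. The lifetimes of all items are then determined by $\sigma$. A color that disappears and later returns is treated as a new color.

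Let $P=\lceil8v/(\delta c)\rceil$, so that $P\le9v/(\delta c)\le v$. Each color draws an offset $o$ uniformly from $\{0,\dots,P-1\}$. Its $k$th item belongs to its page number $\lfloor(k+o)/P\rfloor$. A page is *live* when it has a live item, and this happens during a single interval of time.

**Groups.** The algorithm sets aside $K=\lceil\sqrt m\rceil$ groups of $m_0=\lceil(1+\varepsilon)m/K\rceil$ bins each. Every page is sent to an independent uniformly random group. Each group runs its own copy of the rule of Theorem 4.1, with $m_0$ bins and
$$n_0=\Big(1+\frac1c\Big)\frac{mv}K,\qquad q=\frac\delta4,\qquad\eta=c^{-5}.$$
The rule processes all items of the group and *proposes* a bin for each. Its loads count the proposals, whether or not they are followed.

**Placement.** A page is *blocked* if, when it first appears, one of its bins is also a bin of at least $c$ other live pages. An item is *excess* if, just after its arrival, the load of its proposed bin exceeds $v-v/c$. Let $r=\lfloor v/c^2\rfloor$.

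An item is placed in its proposed bin, unless its page is blocked, or it is an excess item and its page has already had $r$ excess items. In these two cases the page *fails*, and the item goes to a private bin of that page. A private bin is released when its page ceases to be live.

If some group ever has more than $n_0$ live items, the rule is abandoned. That arrival and all later ones go to the private bins of their pages.

### 5.2 Analysis

**Claim 4** *The packing is always feasible.*

**Proof:** A private bin holds at most $P\le v$ items of one color. Consider a bin $B$ of a group, and the live unblocked pages that have $B$ among their bins. When the newest of them appeared, all the others were live. So there are at most $c$ such pages, and $B$ holds at most $c$ colors.

In the same way, looking at the newest non-excess item in $B$ shows that $B$ has at most $v-v/c$ non-excess items. It has at most $cr\le v/c$ excess items. ■

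Let $\mathcal G$ be the event that, at all times, there are at most $cm$ live pages, and each group has at most $n_0$ live items and at most $(1-\delta/2)cm_0$ live pages. This event depends only on the offsets and on the choice of groups. Below, the constants in $\Omega(\cdot)$ depend only on $c$ and $\delta$.

**Claim 5** $\Pr[\mathcal G]\ge1-e^{-\Omega(\sqrt m)}$.

**Proof:** Fix a time. If a color has $d\ge1$ live items, they are consecutive in its order of arrival. Its number of live pages thus has mean $1+(d-1)/P$ and takes one of two consecutive values. These numbers are independent for different colors. Their sum has mean at most $M_\sigma+n_\sigma/P\le(1-7\delta/8)cm$. By Property 2(b), the sum is at most $(1-3\delta/4)cm$, except with probability $e^{-\Omega(m)}$.

Now fix such offsets. The number of live pages in a group is a sum of independent indicators, with mean at most $(1-3\delta/4)cm_0$. The number of its live items is a sum of independent terms in $[0,v]$, with mean at most $mv/K$. By Property 2(a), each exceeds its bound with probability $e^{-\Omega(\sqrt m)}$. Take a union bound over the $K$ groups and the at most $\exp(m^{1/3})$ times. ■

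Fix offsets and groups for which $\mathcal G$ holds. Each group now has a fixed input that satisfies the assumptions of Theorem 4.1, and different groups use independent randomness.

**Claim 6** *Any given page fails with probability at most $c^{-2}$.*

**Proof:** Condition on the draws of the page, which fixes its one or two bins.

By Theorem 4.1(i), the number of other live pages that have a given bin is a sum of independent indicators. Its mean is at most $(1+q)(1-\delta/2)c\le(1-\delta/4)c$. By Property 2(a), the page is blocked with probability at most $2e^{-\delta^2c/32}$. This is at most $2c^{-5}$, since $\delta^2c\ge C_1\log^2c$.

In Theorem 4.1 we have $L=O(\log c)$ and $\Lambda=O(\log c)$. For large $C_1$, the bound in part (ii) is therefore
$$\frac{n_0}{m_0}+192P\Lambda\Big(L+\frac4\delta\Big)\le\Big(1-\frac\varepsilon2+\frac1c\Big)v+O\Big(\frac{v\log^2c}{\delta^2c}\Big)\le v-\frac vc.$$
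So each item of the page is excess with probability at most $2\eta$. By Markov's inequality, the page has more than $r$ excess items with probability at most $2\eta P/(r+1)\le2c^{-3}$. Since $\varepsilon\le1$ forces $c$ to be large, the two probabilities add up to at most $c^{-2}$. ■

**Proof of Theorem 5.1:** Fix a time, and let $Z$ be the number of live pages that fail at some point of their lives. By Claim 6, $E[Z]\le m/c$. Moreover, $Z$ is a sum of $K$ independent terms, one for each group, each lying in $[0,cm_0]$. By Property 2(b),
$$\Pr[Z>2m/c]\le\exp\Big(-\frac{2(m/c)^2}{K(cm_0)^2}\Big)=e^{-\Omega(\sqrt m)}.$$
Take a union bound over all times, and add the probability that $\mathcal G$ fails. With probability $1-e^{-\Omega(\sqrt m)}$,
$$N_R(\sigma)\le Km_0+\frac{2m}c\le(1+\varepsilon)m+K+\frac{2m}c\le(1+2\varepsilon)m.$$

In every outcome there are at most $2M_\sigma+n_\sigma/P=O(cm)$ live pages, so $N_R(\sigma)=O(cm)$. The exceptional outcomes thus add $o(1)$ to the expectation. Taking $C=3C_1$ completes the proof. ■

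**Corollary 5.2** *For $v\ge8c^2$ and $0<\alpha<1$,*
$$\frac\alpha{72c}\le r_R(\alpha)-1\le\frac{C\log^2c}{(1-\alpha)^2c}.$$
*For all $v>c\ge2$, we have $r_R(1)\le1+O\big((\log^2c/c)^{1/3}\big)$.*

**Proof:** The first statement combines Theorems 3.1 and 5.1. For the second, note that $S(m,1)\subseteq S(\lceil m/(1-\delta)\rceil,1-\delta)$. Apply Theorem 5.1 with $\delta=\min\{1/2,(\log^2c/c)^{1/3}\}$. ■
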